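\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\Err}{\mathcal E}
\newcommand{\Rate}{\mathcal R}
\newcommand{\E}{\mathbb E}

\title{How closely deep attention follows drift-diffusion:\\
sharp rates for finitely many tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruan and Zhang showed that one softmax attention layer, acting on infinitely many tokens from a $d$-dimensional manifold with a squared Riemannian distance as its pseudo-metric, is an Euler step of a drift-diffusion equation. Does a deep stack of layers on $N$ tokens follow the solution of this equation, and how closely? We prove that it does, at every token and every depth, and we determine the order of the error. Let $\epsilon$ be the temperature and $m=N\epsilon^{d/2}$. For smooth data, $d\ge3$ and $m\gtrsim\log(1/\epsilon)$, the expected error is at most a constant times $\epsilon+1/m+\sqrt{\epsilon\log(1/\epsilon)/m}$. Dot-product attention on the sphere attains this bound throughout that range. The best temperature gives the rate $(\log N/N)^{2/(d+2)}$, whereas the exponent previously known for powers of a Gaussian transition matrix was $2/(d+6)$. The pseudo-metric is evaluated at the positions of the tokens on the manifold. It need not be symmetric or come from a distance, and on bounded time intervals it may vary smoothly with depth. Convergence persists at temperatures so low that each single layer is dominated by sampling noise.
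\end{abstract}

\subsection*{Keywords}
Attention mechanism, drift-diffusion, pseudo-metric, graph Laplacian, convergence rate

\section{Introduction}

An attention layer \citep{vaswani} replaces the feature of each token by a weighted average of all features, with weights given by a softmax of pairwise scores. A common way to study many such layers is to treat depth as time \citep{sander,geshkovski}. \citet{ruan} did this under the manifold hypothesis. They regarded the score as a learned pseudo-metric, and their main theorem identifies one layer with an Euler step of
\begin{equation}\label{eq:rz}
\partial_tu=\Delta_gu+2\langle\nabla\log p,\nabla u\rangle ,
\end{equation}
where $g$ is the learned metric and $p$ is the density of the tokens.

That theorem concerns a single layer, sends the number $N$ of tokens to infinity before the temperature $\epsilon$ is sent to zero, and requires the pseudo-metric to be a squared geodesic distance. For finite $N$ the one-layer picture has a limited range. \citet{bruno26} showed on the sphere that the drift of one layer dominates its sampling noise only when $N\epsilon^{d/2+1}\to\infty$, where $d$ is the intrinsic dimension.

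The closest results on many layers come from manifold learning. \citet{cheng26} approximated the heat semigroup by powers of a Gaussian transition matrix, in the supremum norm, at the rate $N^{-2/(d+6)}$ up to logarithms. This is also the classical pointwise rate for the graph Laplacian \citep{singer}. For eigenpairs of graph Laplacians, \citet{gtlv} obtained $N^{-2/(d+4)}$ up to logarithms, in $L^2$ and $H^1$.

In this paper we show that the exponent for deep attention is $2/(d+2)$ when $d\ge2$. There are three results. (1) A stack of attention layers follows a drift-diffusion equation, uniformly over tokens and over all depths, once each token attends to logarithmically many others. The pseudo-metric only needs a unique non-degenerate minimum at the token itself. (2) The same error bound holds on bounded time intervals when the pseudo-metric changes smoothly from layer to layer. (3) The bound cannot be improved at any admissible temperature. To our knowledge the rate is new even for the Gaussian kernel with uniformly distributed data.

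Section 2 sets up the problem and reviews the known rates. Section 3 states the convergence theorems. Section 4 gives the lower bounds and the best temperature, and Section 5 discusses limitations. All proofs are in the appendices.

\section{From one attention layer to many}

\subsection{Information propagation through a stack of layers}

Let $x_1,\dots,x_N$ be points of a manifold $\M$, and let $H:\M\to\mathbb R$ be the initial feature. Vector features are treated one coordinate at a time.

\begin{Definition}[Attention matrix]
Given a pseudo-metric $f$ and a bias $\beta$, both real functions on $\M\times\M$, and a temperature $\epsilon>0$, set
\[
S_{ij}=\frac{\exp\big(-f(x_i,x_j)/2\epsilon+\beta(x_i,x_j)\big)}
{\sum_{l=1}^N\exp\big(-f(x_i,x_l)/2\epsilon+\beta(x_i,x_l)\big)} .
\]
We write $S^nH$ for the result of applying $n$ layers to the vector $(H(x_i))_{i\le N}$.
\end{Definition}

As in \citet{ruan}, the word pseudo-metric imposes no axioms. Their model is the case $\beta=0$, since a score computed from the input features is a function on $\M\times\M$. Throughout we use
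\[
\tau=\epsilon/2,\qquad m=N\epsilon^{d/2},\qquad \ell=\log(1/\epsilon).
\]
Here $\tau$ is the time advanced by one layer, and $m$ is the order of the number of tokens in one attention window.

\subsection{Heat kernel approximation and known rates}

The result that we strengthen rests on the kernel expansion of \citet{coifman}.

\begin{Theorem}[{One-layer limit; \citealp[Theorem 3]{ruan}}]\label{thm:rz}
Let $\beta=0$ and let $f$ be, up to an additive constant, the squared distance of a compact Riemannian manifold $(\M,g)$. Let the tokens be i.i.d.\ with density $p$. If first $N\to\infty$ and then $\epsilon\to0$,
\[
(SH)_i=H(x_i)+\tau\big(\Delta_gH+2\langle\nabla\log p,\nabla H\rangle\big)(x_i)+o(\epsilon).
\]
\end{Theorem}

For finite $N$, one layer carries noise of size $\sqrt{\epsilon/m}$. Adding this over $1/\epsilon$ layers gives $(\epsilon m)^{-1/2}$, and balancing with a bias of order $\epsilon$ gives $N^{-2/(d+6)}$. Energy estimates reduce the random error to $m^{-1/2}$, which leads to $N^{-2/(d+4)}$. Table~\ref{tab} compares these rates with ours.

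\begin{table}[h]
\centering
\caption{Rates at the best temperature for $d\ge2$, with logarithms omitted.}\label{tab}
\begin{tabular}{llll}
\toprule
Work & Object & Norm & Rate\\
\midrule
\citet{ruan} & one layer & pointwise & none in $N$\\
\citet{cheng26} & matrix powers & supremum & $N^{-2/(d+6)}$\\
\citet{gtlv} & eigenpairs & $L^2$ and $H^1$ & $N^{-2/(d+4)}$\\
This paper & all matrix powers & supremum & $N^{-2/(d+2)}$, sharp\\
\bottomrule
\end{tabular}
\end{table}

Both earlier rates need less smoothness than we assume. \citet{cheng26} also treat rough initial features, and they remove the effect of a non-uniform density by a further normalization. The rate of \citet{gtlv} is minimax in $H^1$ over $C^2$ densities. This does not conflict with our result, which does not measure gradients. For Poisson clouds in Euclidean domains, \citet{armstrong} proved optimal homogenization rates for the spectrum, on graphs sparser than ours. Other work on spectral convergence includes \citet{wormell}, \citet{cheng22} and \citet{bae}.

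\section{Limit properties of deep attention with finitely many tokens}

\subsection{Assumptions}

\paragraph{Assumption 1 (Data).} $\M$ is a smooth, compact, connected manifold of dimension $d\ge1$ without boundary. The tokens are i.i.d.\ with a law $\mu$ that has a smooth positive density. The feature $H$ is smooth.

\paragraph{Assumption 2 (Pseudo-metric).} The bias $\beta$ is smooth. The function $f$ is continuous, and smooth near the diagonal. For each $x$, the function $f(x,\cdot)$ attains its minimum only at $x$, and its Hessian there is positive definite.

\medskip
Subtracting $f(x,x)$ and $\beta(x,x)$ does not change $S$, so we take both to be zero. The location of the minimum is essential. If the minimizer is another point, a single layer already changes the features by an amount of order one \citep[Theorem 5]{ruan}.

Half the Hessian of $f(x,\cdot)$ at $x$ defines a Riemannian metric $g$. We write $dx$ for its volume and $\mu=p\,dx$. For $\eta\in T_x\M$,
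\[
f(x,\exp_x\eta)=|\eta|^2+f_{3,x}(\eta)+O(|\eta|^4),
\]
where $f_{3,x}$ is a cubic form. With $\varphi$ the standard Gaussian density on $T_x\M$, define the vector field
\[
b(x)=2\nabla_y\beta(x,y)\big|_{y=x}-\int_{T_x\M}f_{3,x}(\eta)\,\eta\,\varphi(\eta)\,d\eta .
\]

\begin{Example}
A squared Riemannian distance satisfies Assumption 2. So does $f(x,y)=|F(x)-F(y)|^2$ for a smooth embedding $F$, which is the metric-attention of \citet{ruan}. In both cases $f_{3,x}=0$, so $b=0$ when $\beta=0$.
\end{Example}

\begin{Example}
Let $\M$ be a submanifold of a unit sphere, and let the logits be $x^T(\epsilon^{-1}I+B)y$ for an arbitrary matrix $B$. Then $f=|x-y|^2$ and $\beta=x^TB(y-x)$, and $b(x)$ is the tangential part of $2B^Tx$.
\end{Example}

\begin{Example}
Let $\M$ be a submanifold of a Euclidean space on which $\Psi$ is a smooth function with positive definite Hessian. The Bregman divergence $f(x,y)=\Psi(y)-\Psi(x)-\nabla\Psi(x)\cdot(y-x)$ satisfies Assumption 2 and is in general not symmetric.
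\end{Example}

\subsection{Attention limit operator and convergence at all depths}

\begin{Definition}[Limit operator and propagation error]
Set
\[
\A=\Delta_g+\langle2\nabla\log p+b,\nabla\,\cdot\,\rangle,\qquad
\Err(H)=\sup_{n\ge0}\ \max_{i\le N}\big|(S^nH)_i-(e^{n\tau\A}H)(x_i)\big| .
\]
\end{Definition}

When $b=0$, the function $e^{t\A}H$ solves \eqref{eq:rz}. That non-symmetric kernels produce an additional drift is known \citep{ting,berry}. Our error bound is
\[
\Rate=\epsilon+\frac1m+\sigma,\qquad\text{where}\quad
\sigma=\sqrt{\frac{V\ell}{N}},\qquad
V=\begin{cases}1,&d=1,\\ \ell,&d=2,\\ \epsilon^{1-d/2},&d\ge3.\end{cases}
\]
Thus $\sigma\ge\sqrt{\epsilon\ell/m}$ for small $\epsilon$, with equality when $d\ge3$.

\begin{Theorem}[Convergence at all depths]\label{thm:main}
Under Assumptions 1 and 2 there are positive constants $\epsilon_0,C_0,C$, depending only on $\M,\mu,f,\beta$, such that if
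\begin{equation}\label{eq:range}
\epsilon\le\epsilon_0\quad\text{and}\quad m\ge C_0\ell ,
\end{equation}
then
\[
\E\,\Err(H)\le C\,\|H\|_{C^{2d+10}}\Big(\epsilon+\frac1m+\sigma\Big).
\]
\end{Theorem}

The right side tends to zero whenever $\epsilon\to0$ within \eqref{eq:range}. The proof also yields the one-layer estimate, which is of classical type and gives Theorem~\ref{thm:rz} as $N\to\infty$.

\begin{Proposition}[One layer]\label{prop:one}
Under the same hypotheses,
\[
\E\max_i\big|(SH)_i-H(x_i)-\tau\A H(x_i)\big|\le C\|H\|_{C^{2d+10}}\big(\epsilon^2+\sqrt{\epsilon\ell/m}\,\big).
\]
\end{Proposition}

When $C_0\ell\le m\ll1/\epsilon$, the noise in one layer is much larger than the increment $\tau\A H$. Theorem~\ref{thm:main} shows that the stack follows the equation all the same.

\paragraph{Outline of the proof.}
We reduce the evolution to a resolvent equation, as in the elliptic projection of \citet{wheeler}. In weak form, sampling perturbs the coefficients of that equation by a random field of size $m^{-1/2}$, and the asymmetry of $f$ is of lower order. A perturbation argument in $W^{1,r}$, in the manner of \citet{meyers}, shows that the gradient of the error has size $\epsilon+m^{-1/2}$. We then test against the Green function of $\A$, which is a form of the Aubin--Nitsche duality argument \citep{nitsche}. The error splits into a bias of size $\epsilon$, a sum of independent variables of size $\sigma$, and a quadratic remainder of size $\epsilon+1/m$. Three further ingredients have precedents for graph Laplacians: weak-norm estimates of the residual \citep{gtlv}, comparison with the true heat kernel \citep{cheng22}, and extension of the matrix to an operator on smooth functions \citep{wormell}.

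\paragraph{Stationary state.}
Since $S$ has positive entries, all coordinates of $S^nH$ tend to one number $\pi_N(H)$ as $n\to\infty$. Theorem~\ref{thm:main} locates this point of collapse:
\[
\E\Big|\pi_N(H)-\int H\,d\pi\Big|\le C\|H\|_{C^{2d+10}}\,\Rate ,
\]
where $\pi$ is the invariant law of $\A$. If $b=0$, then $\pi$ is proportional to $p^2\,dx$.

\subsection{Pseudo-metrics that change with depth}

Different layers may learn different scores. Let $(f_s,\beta_s)$, $0\le s\le T$, be a family of scores with limit operators $\A_s$. Let $S^{(n)}$ be the attention matrix of $(f_{n\tau},\beta_{n\tau})$.

\begin{Theorem}[Depth-dependent scores]\label{thm:depth}
Suppose that Assumption 1 holds, that each $(f_s,\beta_s)$ satisfies Assumption 2, and that $f,\beta$ are smooth on $[0,T]\times\M\times\M$. Let $u$ solve $\partial_tu=\A_tu$ with $u(0)=H$. Under \eqref{eq:range}, with constants that now depend on the family and on $T$,
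\[
\E\max_{n\tau\le T}\max_{i\le N}\big|(S^{(n-1)}\cdots S^{(0)}H)_i-u(n\tau,x_i)\big|\le C\|H\|_{C^{2d+10}}\,\Rate .
\]
\end{Theorem}

\section{From error bounds to the choice of temperature}

\subsection{Lower bounds}

Each of the three terms in $\Rate$ is needed.

\begin{Theorem}[Sharpness]\label{thm:lower}
Let Assumptions 1 and 2 hold with $d\ge2$, with $f$ smooth on $\M\times\M$, and with $H$ non-constant. Assume \eqref{eq:range}, where $\epsilon_0$ and the constants $c,C>0$ below may also depend on $H$.
\begin{enumerate}
\item[(a)] $\E\,\Err(H)\ge c\sigma-C(\epsilon+1/m)$.
\item[(b)] If $f$ is symmetric, $\beta=0$, and $\A H=-\alpha H$ with $\alpha>0$, then $\E\,\Err(H)\ge c/m-C\epsilon$. In this case $\E\,\Err(H)$ also stays bounded away from zero if, in place of \eqref{eq:range}, $\epsilon\to0$ with $m$ bounded.
\item[(c)] For uniform tokens on the unit sphere $\mathbb S^d$, logits $x\cdot y/\epsilon$, and $H$ a coordinate function,
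\[
c\,\Rate\le\E\,\Err(H)\le C\,\Rate .
\]
\end{enumerate}
\end{Theorem}

By (b), the condition on $m$ in \eqref{eq:range} is necessary up to its logarithm.

\subsection{The best temperature}

\begin{Corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, take $\epsilon=(\log N/N)^{2/(d+2)}$. For large $N$ we have $\E\,\Err(H)\le C\|H\|_{C^{2d+10}}\,r_N$, where
\[
r_N=\sqrt{\frac{\log N}{N}}\ \ (d=1),\qquad
r_N=\frac{\log N}{\sqrt N}\ \ (d=2),\qquad
r_N=\Big(\frac{\log N}{N}\Big)^{2/(d+2)}\ \ (d\ge3).
\]
In the setting of Theorem~\ref{thm:lower}(c), every temperature in \eqref{eq:range} gives $\E\,\Err(H)\ge c\,r_N$.
\end{Corollary}

\begin{proof}
For this $\epsilon$ we have $m=\epsilon^{-1}\log N$, so \eqref{eq:range} holds and $\Rate\le Cr_N$. For the converse, either $\epsilon\ge r_N$, or $\epsilon<r_N$. In the second case $\ell\ge c\log N$, and hence $\sigma\ge c\,r_N$.
\end{proof}

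For $d\ge3$, the best temperature for the stack is therefore the one at which the two terms $\tau\A H$ and $\sqrt{\epsilon\ell/m}$ in Proposition~\ref{prop:one} have the same order.

\section{Conclusion}

The drift-diffusion description of attention given by \citet{ruan} holds for finitely many tokens, at all depths, and without the metric assumption. For $d\ge2$ its error is of order $\epsilon+1/m+\sigma$ in the worst case, and the resulting exponent is $2/(d+2)$.

The results have limits. First, the scores are prescribed functions of the positions of the tokens on $\M$. They may change with depth, but they are not recomputed from the propagated features. With recomputed attractive scores the formal limit involves a backward heat equation \citep{bruno25}, and we claim nothing about that model. Second, we treat a single head, without value matrices or feed-forward layers, and we have not tried to minimize the smoothness assumptions. Third, we do not determine whether the logarithm can be removed from \eqref{eq:range}, or from $\sigma$ when $d=1$.

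\appendix
\section*{Appendices}

\section{Proof of convergence at all depths}\label{app:main}

\subsection{Notation and standard facts}

Until Section~\ref{sec:end} we assume that $f$ is smooth on all of $\M\times\M$. The temperature is always small. Put $h=\sqrt\epsilon$ and $\lambda=e^\tau$, and let $\rho=\rho(x,y)$ be the distance of $g$. We write $\|\cdot\|_a$ for the norm of $L^a(dx)$, $a'$ for the conjugate exponent, and $(v,\psi)=\int v\psi\,dx$. Adjoints refer to this pairing. Let $\mu_N$ be the empirical measure of the tokens, and set
\[
\nu=\mu_N-\mu,\qquad
\Pi=\mu_N\otimes\mu_N-\mu\otimes\mu=\nu\otimes\mu+\mu\otimes\nu+\nu\otimes\nu .
\]
Define
\[
k=(2\pi h^2)^{-d/2}e^{-f/2h^2+\beta},\qquad q(x)=\int k(x,y)\,d\mu(y),\qquad q_N(x)=\int k(x,y)\,d\mu_N(y),
\]
and the operators
\[
Sv(x)=\frac{\int k(x,y)v(y)\,d\mu_N(y)}{q_N(x)},\quad
Pv(x)=\frac{\int k(x,y)v(y)\,d\mu(y)}{q(x)},\quad
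Q=e^{\tau\A},\quad D=P-Q .
\]
At the tokens, the operator $S$ agrees with the attention matrix. The operators $S,P,Q$ fix constants and are contractions in the supremum norm. We use the letters $P,Q,D$ also for their kernels with respect to $dy$, and $Q_t$ for the kernel of $e^{t\A}$.

Let $\gamma_h=\chi_0(\rho)(2\pi h^2)^{-d/2}e^{-\rho^2/2h^2}$. Here $0\le\chi_0\le1$ is a smooth cutoff that equals $1$ near $0$ and is supported in $[0,\iota)$, with $\iota$ smaller than the injectivity radius. We use three standard facts about $\A$.

\begin{itemize}
\item[(F1)] There are smooth functions $\alpha_i(x,y)$ with $\alpha_0(x,x)=1$ such that, for all $j,L$ and all large enough $I$,
\[
\Big\|Q_t-\gamma_{\sqrt{2t}}\sum_{i\le I}t^i\alpha_i\Big\|_{C^j}\le Ct^L\qquad(0<t\le1).
\]
If $\A$ depends smoothly on a parameter, this expansion may be differentiated in the parameter \citep[Chapter 2]{bgv}. For $t\ge1$, $Q_t$ is bounded in each $C^j$.

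\item[(F2)] Let $1<a<\infty$ and $\B=1-\A^*$. For each integer $l$, $\B$ is an isomorphism from $W^{l+2,a}$ to $W^{l,a}$. It is sectorial on $W^{-1,a}$, and there $\|\B^le^{-t\B}\|\le C_lt^{-l}$ for $t>0$ and $l\ge0$.

\item[(F3)] $\A$ has a unique invariant law $\pi$, and $\|e^{t\A}H-\int H\,d\pi\|_{C^j}\le C_je^{-ct}\|H\|_{C^{j+1}}$ for all $t\ge0$.
\end{itemize}

Fact (F2) is $L^a$ elliptic theory \citep[see][Chapters 2 and 3]{lunardi}. The spectrum of $\B$ lies in $\{\operatorname{Re}z\ge1\}$ by the maximum principle. The bounds pass from $L^a$ to $W^{-2,a}$ by conjugation with $\B$, and then to $W^{-1,a}$ by interpolation. Fact (F3) follows from $Q_1>0$ and parabolic regularity.

\paragraph{Kernel classes.}
We write $W\in\K^n$ if, for all $j$ and $L$,
\[
|\nabla^jW(x,y)|\le C_{j,L}\,h^{n-d-j}(1+\rho/h)^{-L},
\]
where $\nabla$ acts on both variables. The symbol $\theta_j$ denotes any smooth function, independent of $h$, that is $O(\rho^j)$. Multiplication by $\theta_j$ maps $\K^n$ into $\K^{n+j}$. We also put $G=h^{-d}(1+\rho/h)^{-2d-1}$, so that $\int G\,dy\le C$.

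\paragraph{Norms.}
Let $J=2d+2$. For smooth $w$ define
\begin{align*}
\|w\|_{a,*}&=\|w\|_a+\sum_{j=1}^Jh^{j-1}\|\nabla^jw\|_a,\\
[w](x,y)&=\frac{|w(y)-w(x)|}{h+\rho}+\sum_{z\in\{x,y\}}\Big(|w(z)|+\sum_{j=1}^Jh^{j-1}|\nabla^jw(z)|\Big).
\end{align*}
For $1\le a\le\infty$,
\begin{equation}\label{eq:diff}
\Big\|\frac{w(y)-w(x)}{h+\rho}\Big\|_{L^a(G\,dx\,dy)}\le C\|\nabla w\|_a,
\qquad\text{and so}\qquad
\big\|[w]\big\|_{L^a(G\,dx\,dy)}\le C\|w\|_{a,*}.
\end{equation}
To see this, write $y=\exp_x\eta$ with $|\eta|=\rho$. Then $dy\le C\,d\eta$, and the quotient is at most $\int_0^1|\nabla w|(\exp_xt\eta)\,dt$. Now use that the geodesic flow preserves $|\eta|$ and $d\eta\,dx$.

For any derivative of total order $j\ge0$ and of order at most $J$ in each variable,
\begin{equation}\label{eq:leib}
h^j\big|\nabla^j(w(y)-w(x))\big|\le C(h+\rho)[w],\qquad h^j|\nabla^jw(x)|\le[w].
\end{equation}

\subsection{Deterministic kernels}

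\begin{Lemma}\label{lem:kernel}
\begin{enumerate}
\item[(a)] For every $j$, $\|q-p\|_{C^j}\le Ch^2$ and $\|Du\|_{C^j}\le Ch^4\|u\|_{C^{j+5}}$.
\item[(b)] The kernels $k,P,Q$ lie in $\gamma_h+\K^1$, and $D\in\gamma_h(\theta_1+h^{-2}\theta_3)+\K^2$. In particular $D$ and $k(x,y)-k(y,x)$ lie in $\K^1$.
\item[(c)] For $1<a<\infty$,
\[
\|Qw\|_{a,*}\le C\|w\|_{W^{1,a}},\qquad \|Dw\|_{a,*}\le Ch\|w\|_{W^{1,a}},\qquad
|(Dw,\psi)|\le Ch^3\|w\|_{W^{1,a}}\|\psi\|_{W^{1,a'}} .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Assumption 2 and compactness give $f\ge c\rho^2$. So $(1-\chi_0)k$ lies in every $\K^n$ and can be ignored.

(a) Substitute $y=\exp_xh\eta$ in $\int\chi_0k(x,y)v(y)\,dy$. The exponent $f(x,\exp_xh\eta)/h^2$ is smooth in $(x,h)$ across $h=0$. On the support of the cutoff it is at least $c|\eta|^2$, and its derivatives grow polynomially in $\eta$. Hence the integral is smooth in $(x,h)$. It is even in $h$, by the substitution $\eta\mapsto-\eta$. Taylor's formula gives, in $C^j$,
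\[
\int k(x,y)v(y)\,dy=v+\frac{h^2}2\big(\Delta_gv+\langle b,\nabla v\rangle+\theta_0v\big)+O(h^4\|v\|_{C^{j+4}}),
\]
with $\theta_0=\theta_0(x)$ independent of $v$. The term in $b$ is the Gaussian average of the product of the two first-order terms $h\langle\nabla v,\eta\rangle$ and $h(\langle\nabla_y\beta,\eta\rangle-f_{3,x}(\eta)/2)$. Taking $v=p$ gives the claim on $q$. Taking $v=pu$ and dividing by $q$ gives $Pu=u+\tau\A u+O(h^4)$. The same expansion holds for $Qu$.

(b) With $\theta_3=(\rho^2-f)/2$ on the support of the cutoff,
\[
e^{-f/2h^2}=e^{-\rho^2/2h^2}(1+h^{-2}\theta_3)+h^{-4}\theta_3^2\int_0^1(1-t)\,e^{-(tf+(1-t)\rho^2)/2h^2}dt .
\]
The last term contributes an element of $\K^2$ to $k$. Also $e^\beta=1+\theta_1$, and $p(y)/q(x)=1+\theta_1+O(h^2)$ in every $C^j$. So $k$ and $P$ both have the form $\gamma_h(1+\theta_1+h^{-2}\theta_3)$ modulo $\K^2$. By (F1), $Q\in\gamma_h(1+\theta_1)+\K^2$.

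(c) Since $Q1=1$, for $j\ge1$ we have $\nabla^jQw(x)=\int\nabla_x^jQ(x,y)\,(w(y)-w(x))\,dy$. Since $D1=0$, the same formula holds for $D$ and all $j\ge0$. The first two bounds now follow from (b) and \eqref{eq:diff}.

For the third, write $(Dw,\psi)=\iint\psi(x)D(x,y)(w(y)-w(x))\,dy\,dx$. By (b), in the coordinates $y=\exp_xh\eta$ with $h|\eta|<\iota$,
\[
D(x,y)\,dy=h\,U(x,\eta)\varphi(\eta)\,d\eta+O\big(h^2(1+\rho/h)^{-1}G\big)\,dy .
\]
Here $U$ is a polynomial in $\eta$ with smooth coefficients that do not depend on $h$. For $\rho\ge\iota$ only the error term is present. Thus for smooth $u$,
\[
Du(x)=h^2\int U\langle\nabla u(x),\eta\rangle\varphi\,d\eta+O(h^3),
\]
and (a) forces
\begin{equation}\label{eq:moment}
\int U(x,\eta)\,\eta\,\varphi(\eta)\,d\eta=0\qquad\text{for every }x.
\end{equation}
The error term contributes at most $Ch^3\|\nabla w\|_a\|\psi\|_{a'}$ to $(Dw,\psi)$, by \eqref{eq:diff}.

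Let $\Phi_t$ be the geodesic flow on $T\M$. It preserves the measure $d\varpi=\varphi\,d\eta\,dx$. With $w'(x,\eta)=\langle\nabla w(x),\eta\rangle$ we have $w(\exp_xh\eta)-w(x)=\int_0^hw'\circ\Phi_t\,dt$. By H\"older's inequality and Gaussian decay, extending the main term to $h|\eta|\ge\iota$ costs at most $Ch^3\|\nabla w\|_a\|\psi\|_{a'}$. By invariance and \eqref{eq:moment}, the extended main term is
\[
h\int_0^h\!\!\int\psi U\cdot(w'\circ\Phi_t)\,d\varpi\,dt
=h\int_0^h\!\!\int\big((\psi U)\circ\Phi_{-t}-\psi U\big)\,w'\,d\varpi\,dt .
\]
Differentiating along the flow gives $\|(\psi U)\circ\Phi_{-t}-\psi U\|_{L^{a'}(\varpi)}\le Ct\|\psi\|_{W^{1,a'}}$. Also $\|w'\|_{L^a(\varpi)}\le C\|\nabla w\|_a$. This proves the bound.
\end{proof}

Define the Green operator and its kernel by
\[
\G=\tau\sum_{j\ge1}\lambda^{-j}Q^j,\qquad \Gamma(z,x)=\tau\sum_{j\ge1}\lambda^{-j}Q_{j\tau}(z,x).
\]
The sum telescopes to give $\G(\lambda-Q)=\tau Q$. The operator $\G$ is a contraction in the supremum norm.

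\begin{Lemma}\label{lem:green}
For $1<a<\infty$, $\|\G^*\chi\|_{a,*}\le C\|\chi\|_{W^{-1,a}}$.
\end{Lemma}

\begin{proof}
We have $\G^*=\tau\sum_{j\ge1}e^{-j\tau\B}$. Expand $e^{-(j+1)\tau\B}$ about time $j\tau$ by Taylor's formula and sum over $j$. This gives
\begin{equation}\label{eq:BG}
\B\G^*=e^{-\tau\B}+\sum_{j\ge1}\int_0^\tau(\tau-t)\,\B^2e^{-(j\tau+t)\B}\,dt .
\end{equation}
By (F2), the norm of $(\tau\B)^l\B\G^*$ on $W^{-1,a}$ is at most $C_l(1+\sum_jj^{-l-2})$. Hence $h^{2l}\|\G^*\chi\|_{W^{2l+1,a}}\le C_l\|\chi\|_{W^{-1,a}}$ for all $l\ge0$. The even orders follow by interpolation.
\end{proof}

\subsection{The sampling error as a random field}

Let $\Lambda=(1-h^2\Delta_g)^{d+1}$, a differential operator of order $J$, and let $\xi=\Lambda^{-1}\nu$. The formula $\Lambda^{-1}=\frac1{d!}\int_0^\infty t^de^{-t}e^{th^2\Delta_g}\,dt$ shows that the kernel of $\Lambda^{-1}$ is nonnegative, has integral one, is at most $Ch^{-d}$, and is $Ch^{-d-1}$-Lipschitz. So $\xi$ is a Lipschitz function, and
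\begin{equation}\label{eq:xi}
\int v\,d\nu=\int\xi\,\Lambda v\,dx\qquad\text{for smooth }v.
\end{equation}
Let $\Omega$ be the event $\{\|\xi\|_\infty\le\delta\}$. The small constant $\delta\le1$ is fixed in the proof of Proposition~\ref{prop:res}.

\begin{Lemma}\label{lem:sample}
For all sufficiently small $\delta$ the following hold on $\Omega$, with $C$ independent of $\delta$.
\begin{enumerate}
\item[(a)] $c\le q_N\le C$. If $1/a=1/a_1+1/a_2\le1$, then
\[
\|(S-P)w\|_{a,*}\le C\|\xi\|_{a_1}\|w\|_{a_2,*},\qquad
\|(S-P)w\|_\infty\le Ch\|\xi\|_\infty\|w\|_{\infty,*}.
\]
\item[(b)] If $1/a_1+1/a_2+1/a_3=1$, then both
\[
h^{-2}\Big|\iint\phi(x)k(x,y)\big(w(y)-w(x)\big)\,d\Pi\Big|
\quad\text{and}\quad
\Big|\iint\phi(x)k(x,y)w(x)\,d\Pi\Big|
\]
are at most $C\|\xi\|_{a_1}\|w\|_{a_2,*}\|\phi\|_{a_3,*}$. If $\Pi$ is replaced by $\nu\otimes\nu$, then $\|\xi\|_{a_1}$ may be replaced by $\|\xi\|_{2a_1}^2$.
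\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Put $\mathcal Tw(x)=\int k(x,y)(w(y)-w(x))\,d\nu(y)$. Then
\begin{equation}\label{eq:SP}
(S-P)w=q_N^{-1}\big(\mathcal Tw-(q_N-q)(Pw-w)\big).
\end{equation}
We have $k,P\in\K^0$. So \eqref{eq:xi} and \eqref{eq:leib} give, for $0\le j\le J$,
\begin{gather*}
h^j|\nabla^j\mathcal Tw|\le Ch\int G\,|\xi(y)|\,[w]\,dy,\qquad
h^j|\nabla^j(q_N-q)|\le C\int G\,|\xi(y)|\,dy,\\
h^j|\nabla^j(Pw-w)|\le Ch\int G\,[w]\,dy .
\end{gather*}
For small $\delta$, the second bound gives $c\le q_N\le C$ and $h^j|\nabla^jq_N^{-1}|\le C$. Apply the Leibniz rule to \eqref{eq:SP}, and then H\"older's inequality and \eqref{eq:diff}.

(b) The measures $\Pi$ and $\nu\otimes\nu$ are symmetric. So the first integrand may be replaced by half of
\[
F(x,y)=\big(w(y)-w(x)\big)\Big(k(x,y)\big(\phi(x)-\phi(y)\big)+\big(k(x,y)-k(y,x)\big)\phi(y)\Big).
\]
By Lemma~\ref{lem:kernel}(b) and \eqref{eq:leib}, each of $|\Lambda_xF|$, $|\Lambda_yF|$ and $|\Lambda_x\Lambda_yF|$ is at most $Ch^2G[w][\phi]$. Therefore \eqref{eq:xi} gives
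\[
\Big|\iint F\,d\Pi\Big|\le Ch^2\iint G\,\big(|\xi(x)|+|\xi(y)|+|\xi(x)\xi(y)|\big)[w][\phi]\,dx\,dy .
\]
For $\nu\otimes\nu$ only the product $|\xi(x)\xi(y)|$ appears. H\"older's inequality, \eqref{eq:diff} and $\|\xi\|_\infty\le1$ give the claim. The function $h^2\phi(x)k(x,y)w(x)$ obeys the same derivative bounds as $F$, which settles the second integral.
\end{proof}

\subsection{The resolvent equation}

Define the random linear operator
\[
E=(\lambda-S)^{-1}(S-Q).
\]
In this subsection $u$ is a deterministic smooth function with $\|u\|_{C^{J+5}}\le1$, and $w=Eu$. Thus
\begin{equation}\label{eq:strong}
\lambda w=Sw+(S-Q)u=Qw+(S-Q)(u+w).
\end{equation}
In particular $w$ is smooth. Define $Z(z)=\int\zeta_z\,d\nu$, where the deterministic function $\zeta_z$ is given by
\begin{equation}\label{eq:zeta}
\tau\,p(y)\,\zeta_z(y)=\int\Gamma(z,x)P(x,y)\big(u(y)-Qu(x)\big)\,dx+\Gamma(z,y)\,Du(y).
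\end{equation}

\begin{Proposition}\label{prop:res}
Let $r=4d$. If $\delta$ and $h$ are small enough, then on $\Omega$
\begin{align}
\|w\|_{r,*}&\le C\big(h^2+\|\xi\|_r\big),\label{eq:grad}\\
\|Sw-\tau^{-1}\G Du-Z\|_\infty&\le C\big(h^3+h\|\xi\|_r+\|\xi\|_r^2\big),\label{eq:exp}\\
\|w\|_\infty&\le\|Z\|_\infty+C\big(h^2+\|\xi\|_r^2+h\|\xi\|_\infty\big).\label{eq:sup}
\end{align}
\end{Proposition}

\begin{proof}
\emph{Step 1: a weak identity.} Put
\[
\Theta(x,y)=k(x,y)\big(w(y)-\lambda w(x)\big)+k(x,y)\big(u(y)-Qu(x)\big).
\]
By \eqref{eq:strong}, $\int\Theta(x,y)\,d\mu_N(y)=0$ for every $x\in\M$. On the other hand,
\[
\int\Theta(x,y)\,d\mu(y)=q(x)\big(D(u+w)-(\lambda-Q)w\big)(x).
\]
Given a distribution $\chi$, let $\psi=\G^*\chi$ and $\phi=\psi/(pq)$. Integrate the first relation against $\phi\,d\mu_N$ and the second against $\phi\,d\mu$, and subtract. Since $\G(\lambda-Q)=\tau Q$, we obtain
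\begin{equation}\label{eq:weak}
\tau\,(Qw,\chi)=(Du,\psi)+(Dw,\psi)+\iint\phi(x)\,\Theta(x,y)\,d\Pi .
\end{equation}
By Lemmas \ref{lem:kernel}(a) and \ref{lem:green}, $\|\psi\|_{a,*}+\|\phi\|_{a,*}\le C\|\chi\|_{W^{-1,a}}$. Lemma~\ref{lem:sample}(b) applies to both parts of $\Theta$, because $\lambda-1\le Ch^2$ and $\|Qu-u\|_{\infty,*}\le Ch^2$.

\emph{Step 2: the gradient.} Let $\|\chi\|_{W^{-1,r'}}\le1$ in \eqref{eq:weak}. Bound the first two terms by Lemma~\ref{lem:kernel}. For the last term use Lemma~\ref{lem:sample}(b), with exponents $(\infty,r,r')$ for the part in $w$ and $(r,\infty,r')$ for the part in $u$. By duality,
\[
\|Qw\|_{W^{1,r}}\le CY,\qquad\text{where}\quad Y=h^2+\|\xi\|_r+(h+\delta)\|w\|_{r,*}.
\]
Since $S-Q=(S-P)+D$, Lemmas \ref{lem:kernel} and \ref{lem:sample}(a) give $\|(S-Q)(u+w)\|_{r,*}\le CY$. Then \eqref{eq:strong} gives $\|w\|_{W^{1,r}}\le CY$. Using \eqref{eq:strong} once more, with Lemma~\ref{lem:kernel}(c),
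\[
\|w\|_{r,*}\le\|Qw\|_{r,*}+CY\le C\|w\|_{W^{1,r}}+CY\le CY .
\]
Choose $\delta$ and $h$ so that $C(h+\delta)\le1/2$. This proves \eqref{eq:grad}.

\emph{Step 3: pointwise values.} Let $a=(r/2)'$. Since $r/2>d$, Morrey's inequality shows that the Dirac mass at $z$ is bounded in $W^{-1,a}$, uniformly in $z$. Take it as $\chi$, so that $\psi=\Gamma(z,\cdot)$, and divide \eqref{eq:weak} by $\tau$. The terms on the right are as follows.
\begin{itemize}
\item The first term is $\tau^{-1}\G Du(z)$.
\item The second is at most $Ch\|w\|_{r,*}$ in absolute value, by Lemma~\ref{lem:kernel}(c).
\item The part of $\Theta$ in $w$ contributes at most $C\|\xi\|_r\|w\|_{r,*}$, by Lemma~\ref{lem:sample}(b) with exponents $(r,r,a)$.
\item The part in $u$, integrated against $\nu\otimes\nu$, contributes at most $C\|\xi\|_r^2$. Here the exponents are $(r/2,\infty,a)$.
\item The part in $u$, integrated against $\mu\otimes\nu+\nu\otimes\mu$, is exactly $Z(z)$.
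\end{itemize}
Morrey's inequality and Lemmas \ref{lem:kernel}(c) and \ref{lem:sample}(a) also give
\[
\|(S-Q)w\|_\infty\le C\|(S-Q)w\|_{r/2,*}\le C(h+\|\xi\|_r)\|w\|_{r,*}.
\]
Together with \eqref{eq:grad}, these bounds prove \eqref{eq:exp}. Finally, by Lemmas \ref{lem:kernel}(a) and \ref{lem:sample}(a),
\begin{equation}\label{eq:onestep}
\|(S-Q)u\|_\infty\le C(h^4+h\|\xi\|_\infty),\qquad \|\tau^{-1}\G Du\|_\infty\le Ch^2 .
\end{equation}
So \eqref{eq:sup} follows from \eqref{eq:exp} and the first equality in \eqref{eq:strong}.
\end{proof}

\begin{Lemma}\label{lem:zeta}
Let $\rho=\rho(z,y)$ and $\omega(\rho)=1+(h+\rho)^{3/2-d}$. Then
\[
p(y)\zeta_z(y)=M(\rho)\,\langle\nabla u(y),\nabla_y\rho\rangle+O(\omega(\rho)).
\]
The function $M$ vanishes for $\rho\ge\iota$ and satisfies $0\le M(\rho)\le C(h+\rho)^{1-d}$. For $h\le\rho\le\sqrt h$ it also satisfies $M(\rho)\ge c\rho^{1-d}$. In particular,
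\[
|\zeta_z(y)|\le C(h+\rho)^{1-d},\qquad \int|\zeta_z|\,d\mu\le C,\qquad \int\zeta_z^2\,d\mu\le CV .
\]
\end{Lemma}

\begin{proof}
By (F1), for $t\le1$,
\begin{equation}\label{eq:hk}
Q_t\le C(\sqrt t+\rho)^{-d},\qquad
-\nabla_yQ_t=\frac{\rho}{2t}\,\gamma_{\sqrt{2t}}\,\nabla_y\rho+O\big((\sqrt t+\rho)^{-d}\big).
\end{equation}
Comparison with an integral gives $\tau\sum_{1\le j\le1/\tau}(\sqrt{j\tau}+\rho)^{-d}\le C\omega(\rho)$. So $\Gamma\le C\omega$. The inequality $h+\rho(z,y)\le(h+\rho(z,x))(1+\rho(x,y)/h)$ then gives
\[
\int\Gamma(z,x)G(x,y)\,dx\le C\omega(\rho(z,y)).
\]

Near the diagonal, $u(y)-Qu(x)=\frac12\langle\nabla u(y),\nabla_y\rho(x,y)^2\rangle+O(h^2+\rho(x,y)^2)$. Since $P$ and $Q$ lie in $\gamma_h+\K^1$, it follows that
\begin{equation}\label{eq:div}
P(x,y)\big(u(y)-Qu(x)\big)=-h^2\langle\nabla u(y),\nabla_yQ(x,y)\rangle+O(h^2G).
\end{equation}
Insert this in \eqref{eq:zeta} and use the semigroup property:
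\[
p(y)\zeta_z(y)=-2\tau\sum_{j\ge2}\lambda^{1-j}\langle\nabla u(y),\nabla_yQ_{j\tau}(z,y)\rangle+O(\omega(\rho)).
\]
By \eqref{eq:hk}, this is the stated expansion with
\[
M(\rho)=\tau\sum_{2\le j\le1/\tau}\lambda^{1-j}\frac{\rho}{j\tau}\,\gamma_{\sqrt{2j\tau}}
\le C\rho\int_\tau^\infty(\sqrt t+\rho)^{-d-2}\,dt\le C(h+\rho)^{1-d}.
\]
For the lower bound, keep only the terms with $\rho^2\le j\tau\le2\rho^2$. There are at least $\rho^2/2\tau$ of them, and each contributes at least $c\tau\rho^{-1-d}$. The integral bounds follow in polar coordinates.
\end{proof}

\begin{Lemma}\label{lem:prob}
If $C_0$ is large enough, then under \eqref{eq:range}
\[
\mathbb P(\Omega^c)\le h^{d+4},\quad \E\|\xi\|_r^2\le\frac Cm,\quad
\E\|\xi\|_\infty\le C\Big(\sqrt{\frac{\ell}{m}}+h^3\Big),\quad \E\|Z\|_\infty\le C(\sigma+h^2).
\]
Consequently, for every deterministic smooth $u$,
\begin{equation}\label{eq:Eu}
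\E\big[\mathbf 1_\Omega\|Eu\|_\infty\big]\le C\,\Rate\,\|u\|_{C^{J+5}} .
\end{equation}
\end{Lemma}

\begin{proof}
The variable $\xi(x)$ is a centered average of $N$ independent variables whose sizes and variances are at most $Ch^{-d}$. Bernstein's inequality gives
\[
\mathbb P(|\xi(x)|>t)\le2\exp\big(-cm\min(t,t^2)\big).
\]
Hence $\E|\xi(x)|^r\le Cm^{-r/2}$, which gives the second claim.

Take a net of $\M$ with mesh $h^{d+4}$ and at most $e^{C\ell}$ points. Restricting $\xi$ to the net changes its supremum norm by at most $Ch^3$. A union bound gives the first and third claims.

From \eqref{eq:zeta} and $|\nabla_z\Gamma|\le Ch^{-d-1}$ we get $|\nabla_z\zeta_z|\le Ch^{-d-2}$. So restricting $Z$ to the net costs at most $Ch^2$. Bernstein's inequality, Lemma~\ref{lem:zeta} and a union bound give
\[
\E\|Z\|_\infty\le C\Big(\sqrt{V\ell/N}+h^{1-d}\ell/N+h^2\Big).
\]
The middle term equals $h\ell/m$, which is at most $h\sqrt{\ell/m}\le\sigma$. Finally, \eqref{eq:Eu} follows from \eqref{eq:sup}.
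\end{proof}

\subsection{From the resolvent to all depths}\label{sec:end}

Now let $f$ be as in Assumption 2, and write $\widehat S$ for its attention operator. Choose a smooth function on $\M\times\M$ that equals $f$ near the diagonal and is positive off the diagonal. It has the same limit operator $\A$. Let $S$ and $E$ be built from this smooth function. The two kernels $k$ differ by at most $Ce^{-c/\epsilon}$, and $q_N\ge c$ on $\Omega$. So on $\Omega$, in the operator norm on $C(\M)$,
\begin{equation}\label{eq:hat}
\|\widehat S-S\|\le Ce^{-c/\epsilon}.
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:one}.}
On $\Omega$, combine \eqref{eq:hat}, \eqref{eq:onestep} and $QH=H+\tau\A H+O(h^4)$. Off $\Omega$ the error is at most $C\|H\|_{C^2}$. Take expectations using Lemma~\ref{lem:prob}. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:main}.}
Adding a constant to $H$ does not change $\Err(H)$. So we may assume $\int H\,d\pi=0$ and $\|H\|_{C^{J+8}}\le1$. Let $u_n=Q^nH$ and $w_n=Eu_n$. By (F3),
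\begin{equation}\label{eq:decay}
\tau\|u_n\|_{C^{J+5}}+\|u_n-u_{n+1}\|_{C^{J+5}}+\|\lambda u_n-u_{n+1}\|_{C^{J+5}}\le C\tau e^{-cn\tau}.
\end{equation}
Equation \eqref{eq:strong} says that $S(u_n+w_n)=u_{n+1}+\lambda w_n$. Hence $v_n=\widehat S^nH-u_n-w_n$ satisfies $v_0=-w_0$ and
\[
v_{n+1}=\widehat Sv_n+E(\lambda u_n-u_{n+1})+(\widehat S-S)(u_n+w_n).
\]
Also $w_{n+1}=w_n-E(u_n-u_{n+1})$. Since $\widehat S$ is a contraction,
\begin{align*}
\Err(H)\le2\|w_0\|_\infty+\sum_{n\ge0}\Big(&\|E(\lambda u_n-u_{n+1})\|_\infty+\|E(u_n-u_{n+1})\|_\infty\\
&+\|\widehat S-S\|\,\|u_n+w_n\|_\infty\Big).
\end{align*}
Multiply by $\mathbf 1_\Omega$ and take expectations. By \eqref{eq:Eu}, \eqref{eq:hat} and \eqref{eq:decay}, the result is at most $C\Rate+C\tau^{-1}e^{-c/\epsilon}\le C\Rate$. On $\Omega^c$, which has probability at most $h^{d+4}$, use $\Err(H)\le2\|H\|_\infty$. \hfill$\square$

\section{Proof of convergence for depth-dependent scores}

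All constants in Appendix~\ref{app:main} are uniform in $s\in[0,T]$, by compactness. We now take $dx$, adjoints, norms, $\Lambda$ and $\xi$ with respect to the fixed metric $g_0$. This replaces the norms by equivalent ones, multiplies $p$ and the kernels $P,Q,\Gamma$ by a smooth positive factor, and leaves $\zeta_z$ unchanged. Lemma~\ref{lem:sample} used only that $\Lambda$ is a polynomial of degree $J$ in $h\nabla$ with smooth bounded coefficients. So all the bounds remain valid, on one event $\Omega$ that does not depend on $s$. A dot denotes $\partial_s$.

\begin{Lemma}\label{lem:dot}
For $u$ independent of $s$, $\E[\mathbf 1_\Omega\|\dot Eu\|_\infty]\le C\Rate\|u\|_{C^{J+5}}$, uniformly in $s$.
\end{Lemma}

\begin{proof}
Let $\|u\|_{C^{J+5}}\le1$. We first check that each ingredient of Proposition~\ref{prop:res} keeps its bound after one derivative in $s$.

\emph{Kernels.} Differentiating $e^{-f_s/2h^2}$ or $e^{-\rho_s^2/2h^2}$ multiplies it by a factor $h^{-2}\theta_2$, which preserves each class $\K^n$. The derivative of a function of type $\theta_j$ is again of that type. So the proof of Lemma~\ref{lem:kernel}(b) and (F1) give
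\begin{gather*}
\dot k,\dot P,\dot Q\in\K^0,\qquad \dot k(x,y)-\dot k(y,x)\in\K^1,\\
\dot D\in\gamma_h(\theta_1+h^{-2}\theta_3+h^{-4}\theta_5)+\K^2 .
\end{gather*}
The expansions in the proof of Lemma~\ref{lem:kernel}(a) are smooth in $s$. Hence $\|\dot q\|_{C^J}\le C$, $\|\dot Qu\|_{C^J}\le Ch^2$ and $\|\dot Du\|_{C^J}\le Ch^4$. Also $\dot P1=\dot Q1=0$. These are the only properties used in the proof of Lemma~\ref{lem:kernel}(c), which allows $U$ to have any degree. So that statement holds for $\dot Q$ and $\dot D$. Likewise Lemma~\ref{lem:sample}(b) holds for $\dot k$. Differentiating \eqref{eq:SP} gives the bounds of Lemma~\ref{lem:sample}(a) for $\dot S-\dot P$.

\emph{Green operator.} We have $\partial_s(z-\B)^{-1}=(z-\B)^{-1}\dot\B(z-\B)^{-1}$, and $\dot\B\B^{-1}$ is bounded on $W^{-1,a}$. So this derivative obeys the same sectorial bound as the resolvent. The Cauchy integral for the semigroup then gives $\|\partial_s(\B^le^{-t\B})\|\le C_lt^{-l}$. By \eqref{eq:BG}, $\partial_s\big((\tau\B)^l\B\G^*\big)$ is bounded on $W^{-1,a}$. Both $\B^{-l-1}$ and its derivative map $W^{-1,a}$ boundedly to $W^{2l+1,a}$. Hence Lemma~\ref{lem:green} holds for $\dot\G^*$, and $\dot\psi,\dot\phi$ obey the same bounds as $\psi,\phi$.

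\emph{The linear term.} By the paragraph on kernels, the derivative of the remainder in \eqref{eq:div} is again $O(h^2G)$. By (F1), for $t\le1$,
\[
|\dot Q_t|\le C(\sqrt t+\rho)^{-d},\qquad
|\nabla_y\dot Q_t|\le C\rho(\sqrt t+\rho)^{-d-2}+C(\sqrt t+\rho)^{-d}.
\]
For $t\ge1$, the semigroup property gives $\|\dot Q_t\|_{C^1}\le Ct$. The summations in Lemma~\ref{lem:zeta} therefore give $|\dot\zeta_z(y)|\le C(h+\rho)^{1-d}$. As before, $|\nabla_z\dot\zeta_z|\le Ch^{-d-2}$. So the proof of Lemma~\ref{lem:prob} gives $\E\|\dot Z\|_\infty\le C(\sigma+h^2)$.

\emph{The differentiated equations.} The function $w=Eu$ is smooth in $s$. Differentiate \eqref{eq:strong} and \eqref{eq:weak} with $\chi$ fixed. A term in which the derivative falls on $w$ has its earlier bound, with $\dot w$ in place of $w$. Every other term has its earlier bound unchanged. Put $Y'=h^2+\|\xi\|_r+(h+\delta)\|\dot w\|_{r,*}$. Using \eqref{eq:grad}, the estimates of Step 2 become
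\[
\|\partial_s(Qw)\|_{W^{1,r}}\le CY',\qquad \|\lambda\dot w-\partial_s(Qw)\|_{r,*}\le CY'.
\]
Thus $\|\dot w\|_{W^{1,r}}\le CY'$. Moreover $\|\partial_s(Qw)\|_{r,*}\le C(\|\dot w\|_{W^{1,r}}+\|w\|_{W^{1,r}})\le CY'$, so $\|\dot w\|_{r,*}\le CY'$. For small $\delta$ and $h$ this gives $\|\dot w\|_{r,*}\le C(h^2+\|\xi\|_r)$. The estimates of Step 3 then give
\[
\|\dot w\|_\infty\le\|\dot Z\|_\infty+C\big(h^2+\|\xi\|_r^2+h\|\xi\|_\infty\big).
\]
Take expectations to finish.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:depth}.}
Let $\|H\|_{C^{J+8}}\le1$. Put $u_n=u(n\tau)$ and $w_n=E_{n\tau}u_n$. Parabolic regularity gives $\|u_n\|_{C^{J+5}}\le C$, $\|u_{n+1}-u_n\|_{C^{J+5}}\le C\tau$ and $\|e^{\tau\A_{n\tau}}u_n-u_{n+1}\|_\infty\le C\tau^2$. By \eqref{eq:strong}, the function $v_n=S^{(n-1)}\cdots S^{(0)}H-u_n-w_n$ satisfies $v_0=-w_0$ and
\[
v_{n+1}=S^{(n)}v_n+(\lambda-1)w_n+(w_n-w_{n+1})+O(\tau^2).
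\]
Furthermore,
\[
w_n-w_{n+1}=E_{n\tau}(u_n-u_{n+1})-\int_{n\tau}^{(n+1)\tau}\dot E_s\,u_{n+1}\,ds .
\]
By \eqref{eq:Eu} and Lemma~\ref{lem:dot}, both $(\lambda-1)w_n$ and $w_n-w_{n+1}$ have expected supremum norm at most $C\tau\Rate$ on $\Omega$. Each $S^{(n)}$ is a contraction. Sum over the at most $T/\tau$ layers, and treat $\Omega^c$ as in the proof of Theorem~\ref{thm:main}. \hfill$\square$

\section{Proof of the lower bounds}

Constants may now depend on $H$. Let
\[
u=\tau(\lambda-Q)^{-1}H=\tau\sum_{n\ge0}\lambda^{-n-1}Q^nH,\qquad w=Eu .
\]
As $\epsilon\to0$, $u$ converges in every $C^j$ to $(1-\A)^{-1}H$, which is not constant. Since $(\lambda-S)(u+w)=\tau H$,
\[
w=\tau\sum_{n\ge0}\lambda^{-n-1}(S^n-Q^n)H .
\]
The weights in this sum add up to at most one, and $Sw$ is an average of the values $w(x_i)$. Hence
\begin{equation}\label{eq:wE}
\|Sw\|_\infty\le\max_i|w(x_i)|\le\Err(H).
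\end{equation}
We always have $\|Z\|_\infty\le Ch^{1-d}$. So \eqref{eq:exp} and Lemma~\ref{lem:prob} give
\begin{equation}\label{eq:low}
\E\,\Err(H)\ge\E\|\tau^{-1}\G Du+Z\|_\infty-C\big(h^3+hm^{-1/2}+m^{-1}\big).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:lower}(a).}
By \eqref{eq:low} and \eqref{eq:onestep}, it is enough to prove $\E\|Z\|_\infty\ge c\sigma$.

There is a fixed ball on which $|\nabla u|\ge c$ for all small $\epsilon$. Inside it choose $K\ge ch^{-d/2}$ disjoint balls $B_j$ of radius $\sqrt h$, with centers $z_j$. Write $\zeta_j=\zeta_{z_j}$. Consider the points $\exp_{z_j}\eta$ for which $h\le|\eta|<\sqrt h$ and $\eta$ makes an angle at most $\pi/4$ with $\nabla u(z_j)$. At these points Lemma~\ref{lem:zeta} gives $\zeta_j\ge c|\eta|^{1-d}$, because $\omega(|\eta|)=o(|\eta|^{1-d})$ when $d\ge2$. Integrating over them,
\[
\int_{B_j}\zeta_j^2\,d\mu\ge2c_1V
\]
for some $c_1>0$. Put $A=c_1NV$. Since $V\ge h^{2-d}$, we have $\|\zeta_j\|_\infty^2\le Ch^{2-2d}\le CA/m$.

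Call $j$ \emph{rich} if $\sum_{x_i\in B_j}\zeta_j(x_i)^2\ge A$. By Chebyshev's inequality, a given index fails to be rich with probability at most $C\|\zeta_j\|_\infty^2/A\le C/m$. So, with probability at least $1/2$, at least half of the indices are rich.

Let $\varsigma_1,\dots,\varsigma_N$ be independent random signs. The symmetrization inequality and $\int|\zeta_j|\,d\mu\le C$ give
\[
\E\|Z\|_\infty\ge\frac1{2N}\,\E\max_j\Big|\sum_i\varsigma_i\zeta_j(x_i)\Big|-\frac C{\sqrt N}.
\]
Split the inner sum as $Y_j+Y_j'$, where $Y_j$ collects the tokens in $B_j$. Let $j^*$ be the first index that maximizes $|Y_j|$. Reversing all the signs in $B_j$ preserves $j^*$ and $Y_j'$, and reverses $Y_j$. So $\operatorname{sign}(Y_{j^*})Y'_{j^*}$ has mean zero, and therefore
\[
\E\max_j|Y_j+Y_j'|\ge\E\max_j|Y_j| .
\]

Condition on tokens for which at least half of the indices are rich. The $Y_j$ are then independent. Let $\kappa=\lfloor c_2\ell\rfloor$, with $c_2>0$ so small that $\|\zeta_j\|_\infty^2\le A/2\kappa$ and $(3/32)^\kappa\ge2/K$. For a rich $j$, the tokens in $B_j$ can be split greedily into $\kappa$ groups, each with $\sum\zeta_j(x_i)^2\ge A/2\kappa$. A signed sum $X$ satisfies $\E X^4\le3(\E X^2)^2$. By the Paley--Zygmund inequality and symmetry, the signed sum over one group is at least $\frac12\sqrt{A/2\kappa}$ with probability at least $3/32$. Hence
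\[
\mathbb P\big(Y_j\ge\sqrt{A\kappa/8}\,\big)\ge(3/32)^\kappa\ge2/K .
\]
With conditional probability at least $1-e^{-1}$, this happens for some rich $j$. Thus $\E\max_j|Y_j|\ge c\sqrt{NV\ell}=cN\sigma$. Since $N^{-1/2}=o(\sigma)$, the claim follows. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:lower}(b).}
Here $u=\tau(\lambda-e^{-\alpha\tau})^{-1}H$, and the scalar factor tends to $1/(1+\alpha)$. Let $(\cdot,\cdot)_N$ be the inner product of $L^2(q_N\mu_N)$. Since $k$ is symmetric, $\lambda-S$ is self-adjoint and positive for this inner product. Therefore
\[
\tau(H,w)_N=\big(u+w,(\lambda-S)w\big)_N\ge\big(u,(\lambda-S)w\big)_N=\big(u,(S-Q)u\big)_N .
\]
The right side equals $N^{-2}\sum_{i,j}k(x_i,x_j)u(x_i)\big(u(x_j)-Qu(x_i)\big)$. Separating the terms with $i=j$, its expectation is
\[
\frac{N-1}N\int q\,u\,Du\,d\mu+\frac{1-e^{-\alpha\tau}}{(2\pi)^{d/2}\,m}\int u^2\,d\mu\ \ge\ \frac{c\tau}m-Ch^4 .
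\]
Put $\bar q=\int q_N\,d\mu_N$. By \eqref{eq:wE}, $(H,w)_N\le\|H\|_\infty\,\bar q\,\Err(H)$. So for every $N$ and all small $\epsilon$,
\begin{equation}\label{eq:qbar}
\E\big[\bar q\,\Err(H)\big]\ge c/m-C\epsilon .
\end{equation}
We have $\bar q\le C$ on $\Omega$, and always $\bar q\le Ch^{-d}$ and $\Err(H)\le2\|H\|_\infty$. Under \eqref{eq:range}, $\mathbb P(\Omega^c)\le h^{d+4}$, and the first claim follows.

For any $m$, conditioning on $x_1$ gives $\E\bar q^2\le\E\,q_N(x_1)^2\le C(1+1/m)^2$. If $m$ is bounded and $\epsilon\to0$, then \eqref{eq:qbar} and the Cauchy--Schwarz inequality give $\E\,\Err(H)^2\ge c(1+m)^{-2}$. Since $\Err(H)$ is bounded, the second claim follows. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:lower}(c).}
The upper bound is Theorem~\ref{thm:main}. Here $f=|x-y|^2$, $\A=\Delta$ and $\Delta H=-dH$, so (a) and (b) apply. The measure $P(x,y)\,dy$ is a von Mises--Fisher law. The formula for its mean and the large-argument expansion of the modified Bessel functions give
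\[
PH=\frac{I_{(d+1)/2}(1/\epsilon)}{I_{(d-1)/2}(1/\epsilon)}\,H=\Big(1-\frac d2\epsilon+\frac{d(d-2)}8\epsilon^2+O(\epsilon^3)\Big)H .
\]
Since $QH=e^{-d\epsilon/2}H$, we get $DH=(-\frac d4\epsilon^2+O(\epsilon^3))H$. Both $u$ and $\G H$ are multiples of $H$, with factors that tend to $1/(1+d)$. So $|\tau^{-1}\G Du(z)|\ge c\epsilon$ at the point $z$ where $H(z)=1$. Since $\E Z(z)=0$, \eqref{eq:low} together with Jensen's and Young's inequalities gives
\begin{equation}\label{eq:bias}
\E\,\Err(H)\ge c\epsilon-C/m .
\end{equation}

Fix a large constant $K_1$. If $\epsilon m\ge K_1$, use \eqref{eq:bias}. If $\epsilon m\le1/K_1$, use (b). In both cases $\E\,\Err(H)\ge c(\epsilon+1/m)$, and adding a small multiple of (a) gives $\E\,\Err(H)\ge c\Rate$. In the remaining case $\epsilon$ and $1/m$ are comparable, so
\[
\sigma\ge\sqrt{\epsilon\ell/m}\ge c\sqrt\ell\,(\epsilon+1/m).
\]
Then (a) alone gives $\E\,\Err(H)\ge c\Rate$ once $\epsilon_0$ is small enough. \hfill$\square$

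\end{document}
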